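# Simultaneous PAC Generalization of Invariant Representations: A Slack Threshold at $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for invariant representations usually returns a list of candidates. For linear Structural Equation Models (SEMs) under random interventions, it is known that polynomially many training environments ensure that each candidate stays approximately invariant on most test environments. We ask how many are needed so that, on most test environments, *all* candidates do. If the test tolerance equals the training tolerance, no finite number suffices. If it is larger by a factor $K\ge2$, the number needed for feature selectors on $n$ covariates grows as $\exp(n/K^{4/3})$, up to a factor $O(\log K)$ in the exponent, until it becomes polynomial. Polynomially many environments suffice if and only if $K=\Omega(n^{3/4})$. The corresponding threshold is $n$ for general linear representations, $k$ for hard interventions on $k$ nodes, and $k\sqrt d$ for soft interventions on $k$ nodes of in-degree $d\le k^{O(1)}$. The exponent $3/4$ comes from a rank inequality for perturbed identity matrices with vector entries.

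## 1 Introduction

Suppose that a group of hospitals looks for sets of features whose relation to an outcome is the same at every site. Many sets will typically pass this test, and the group publishes all of them. A new hospital then chooses one after looking at its own patients. Since this choice depends on the new environment, the hospital would like to know that every entry of the list is still approximately invariant there.

Parulekar, Shanmugam and Shakkottai [PSS22] introduced a model in which such questions can be asked without faithfulness or general position assumptions. Training and test environments are independent random interventions on a linear SEM. The list consists of the representations that are approximately invariant in training. There are two guarantees that one might want:

- **(A)** Each representation on the list is approximately invariant on most test environments.
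- **(B)** On most test environments, every representation on the list is approximately invariant.

They prove (A) for feature selectors from $O(n^4/\delta')$ environments, where $\delta'$ is the allowed fraction of test failures. Their theorems are displayed as set inclusions, which is the form (B). However, the VC argument behind them does not exchange the two quantifiers, since different test environments may refute different entries of the list. What does (B) cost?

### 1.1 Contributions

We first show that (B) can fail with probability one for every number of training environments, already with two covariates. We therefore allow the test tolerance to be $K$ times the training tolerance, and call $K$ the *slack*.

Our main result gives the tradeoff between slack and number of environments. For feature selectors, any fixed $K\ge2$ requires $e^{\Theta(n)}$ environments. The number becomes polynomial exactly when $K$ reaches order $n^{3/4}$, with no logarithmic loss in this threshold. A constant factor above the threshold, it is $\Theta(n^2/\delta')$.

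We also obtain the tradeoff for general linear representations, and the tradeoffs independent of $n$ for the hard and soft intervention families of [PSS22]. The lower bounds survive refitting the predictor on top of the representation. They also apply to any other way of forming the list that retains the models that are approximately invariant on the whole population of environments. Finally, we extend the results to finite samples.

### 1.2 Related Work

**Number of Environments for Invariance:** Invariant prediction [PBM16] and invariant risk minimization [ABGL19] led to bounds on the number of environments under general position or generative assumptions [RRR21, AWD+21, CRS+21]. Distribution-free bounds appear in [PSS22] and, for domain generalization, in [DHS25]. Both prove guarantees of type (A). We know of no earlier bounds for (B) with approximate invariance.

**Choosing a Model at Test Time:** Recent methods select among candidate feature subsets using data from the target environment [KJB+26, ZW26]. Guarantee (B) protects every such selection rule at once.

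**Star Number:** For binary classifiers, the region where some consistent hypothesis errs is controlled by the star number [HY15, Han16]. We use a multiplicative version of this quantity, together with the standard leave-one-out argument.

**Perturbed Identity Matrices:** Our upper bounds build on Alon's method of combining a trace inequality with entrywise powers [Alo09]. Related tensor power arguments appear in [Bar14, LN20, AP21], and [Mil26] treats triangular matrices. Applied to the $\Theta(n^2)$ second moments, Alon's theorem gives the exponent $n^2\log K/K^2$. A direct adaptation gives $n\log K/K$. Neither gives a threshold below $n$, and reaching $n^{3/4}$ requires the new Lemma 3.4. Our lower bounds use classical set families with small intersections [EFF85, NW94].

## 2 Model

### 2.1 Structural Equation Model

Let $V=(X,Y)$, with covariates $X\in\mathbb R^n$ and target $Y$. The coordinates of $V$ are the nodes of a fixed directed acyclic graph. In environment $\theta\in\Theta$ they satisfy
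$$V_i=(\beta_i^\theta)^\top V+\eta_i^\theta ,$$
where $\beta^\theta_i$ is supported on the parents of $i$. The noises are independent and have finite variance. We write $M_\theta=\mathbb E_\theta[VV^\top]$ and $\Sigma_\theta=\mathbb E_\theta[XX^\top]$.

### 2.2 Interventions

An intervention may change any equation except that of $Y$. A *hard* (atomic) intervention assigns a constant to a node. A *soft* intervention changes the weights into a node and keeps its noise.

**Sampling Model:** The training set $\Theta_{\rm train}$ consists of $m$ independent draws from an unknown distribution $\mathcal D$ on $\Theta$. The test environment is one more independent draw.

## 3 Simultaneously Invariant Representations

A *model* $h=(\Phi,f)$ consists of a representation $\Phi\in\mathbb R^{n\times n}$ and a head $f\in\mathbb R^n$, and predicts $X^\top\Phi f$. Following [PSS22], we call diagonal representations *feature selectors* and measure invariance by the gradient of the squared loss in the head. Dropping a factor of two, this gradient is
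$$g_\theta(h)=\Phi^\top\mathbb E_\theta\big[X(X^\top\Phi f-Y)\big].\tag{1}$$
Let $\mathcal I^\epsilon(\Theta')$ be the set of allowed models with $\|g_\theta(h)\|_2\le\epsilon$ for all $\theta\in\Theta'$. We consider four settings.

- **Sel:** diagonal $\Phi$ and arbitrary interventions, on $n$ covariates.
- **Lin:** arbitrary $\Phi$ and arbitrary interventions, on $n$ covariates.
- **Hard:** hard interventions on subsets of a fixed set of $k$ nodes, with $\Phi$ and $n$ arbitrary.
- **Soft:** soft interventions on a fixed set of $k\ge2$ nodes of in-degree at most $d$, with $\Phi$ and $n$ arbitrary.

**Role of the head:** In [PSS22] the head is fixed in advance. Our upper bounds hold for all heads at once. Our lower bounds use only the all-ones head $\mathbf 1$ and $\|\Phi\|_2\le1$, with diagonal $\Phi$ except in Lin.

### 3.1 Motivation for Slack

**Example 3.1 (No slack).** Take centered noises of unit variance and
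$$Y=\eta_Y,\qquad X_1=aY+\eta_1,\qquad X_2=\eta_2,$$
where the environment $a$ is uniform on $[2,3]$. For $\Phi=\operatorname{diag}(w_1,w_2)$ and head $\mathbf 1$, the gradient has coordinates
$$g_1(a)=(aw_1-\tfrac12)^2+w_1^2-\tfrac14,\qquad g_2(a)=w_2^2 .$$
Almost surely, the test environment $a_0$ differs from all training environments. Put $w_1=1/(2a_0)$. Then $-\frac14<g_1\le-\frac18$ on $[2,3]$, and $|g_1|$ has its unique maximum at $a_0$. Choose $w_2\in[0,1]$ with
$$w_2^4=\tfrac1{16}-\max_{a\in\Theta_{\rm train}}g_1(a)^2 .$$
This model lies in $\mathcal I^{1/4}(\Theta_{\rm train})$ but not in $\mathcal I^{1/4}(a_0)$. So the set inclusion fails with probability one, for every $m$. The theorems of [PSS22] must therefore be read in the form (A) that their proofs address.

**Example 3.2 (A shared nuisance).** Fix integers $q\ge s\ge2$ and put $\gamma^2=1/(4s)$. Let $Y,H,H_1,\dots,H_q$ be centered root nodes, with $\operatorname{Var}Y=4s$ and the other variances equal to one. For $T\subseteq[q]$, environment $T$ has features
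$$X_i=\frac{Y}{2s}+\gamma\,\mathbb 1\{i\in T\}H+\gamma\,\mathbb 1\{i\notin T\}H_i+\eta_i,\qquad i\in[q],$$
where $\eta_i$ is centered with variance $1-\gamma^2$. Thus the features in $T$ share a nuisance variable, while the others have private ones. There are $2q+1$ covariates, and the environments differ by soft interventions. On the $q$ features,
$$\Sigma_T=I+\tfrac1s\mathbf 1\mathbf 1^\top+\gamma^2\big(\mathbf 1_T\mathbf 1_T^\top-\operatorname{diag}\mathbf 1_T\big),\qquad \mathbb E[X_iY]=2.\tag{2}$$
For $|S|=s$ let $h_S=(\operatorname{diag}\mathbf 1_S,\mathbf 1)$. Writing $\ell=|S\cap T|$, we get
$$g_T(h_S)=\gamma^2(\ell-1)\mathbf 1_{S\cap T},\qquad \|g_T(h_S)\|=\gamma^2\sqrt\ell\,(\ell-1).\tag{3}$$
If every training environment meets $S$ in at most $s/r$ points, then environment $S$ increases the gradient of $h_S$ by a factor of at least $r^{3/2}$. There are $\exp(\Omega(q/r^2))$ sets with such pairwise intersections. Setting $r^{3/2}\approx K$ gives the exponent $4/3$.

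These examples lead to the following question.

*How many training environments are needed so that, with high probability over them,*
$$\mathbb P_{\theta\sim\mathcal D}\big[\mathcal I^\epsilon(\Theta_{\rm train})\not\subseteq\mathcal I^{K\epsilon}(\theta)\big]\le\delta'\ ?\tag{4}$$

Let $m(K,\delta')$ be the least $m$ for which (4) holds with probability at least $2/3$, for every family of SEMs in the setting, every $\mathcal D$ and every $\epsilon\ge0$.

### 3.2 PAC Formulation

A *$K$-star* of size $N$ consists of environments $\theta_1,\dots,\theta_N$ from one family and models $h_1,\dots,h_N$ such that
$$\|g_{\theta_j}(h_j)\|>K\|g_{\theta_e}(h_j)\|\qquad\text{for all }e\ne j .$$
It has *level* $\epsilon$ if $\|g_{\theta_e}(h_j)\|\le\epsilon$ for all $e\neq j$ and $\|g_{\theta_j}(h_j)\|>K\epsilon$ for all $j$. The *star number* $\mathfrak s(K)$ is the supremum of the sizes of $K$-stars in the setting. The next lemma is proved in Appendix C.

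**Lemma 3.1.**

(a) If $m\ge\lceil2\mathfrak s(K)/\delta'\rceil\lceil\log_2(1/\delta)\rceil$, then with probability at least $1-\delta$, inequality (4) holds for all $\epsilon\ge0$.

(b) If there is a $K$-star of size $N\ge2$ at some level, and $\delta'\le1/4$, then $m(K,\delta')>(N-1)/(16\delta')$.

### 3.3 The star number of certain classes of interventions

Define an exponent $\Lambda$, a threshold $K_*$ and size parameters $p,D$ as follows.

| Setting | $\Lambda$ | $K_*$ | $p$ | $D$ |
|---|---|---|---|---|
| Sel | $n/K^{4/3}$ | $n^{3/4}$ | $n$ | $n^2$ |
| Lin | $n/K$ | $n$ | $n$ | $n^2$ |
| Hard | $k/K$ | $k$ | $k$ | $k^2$ |
| Soft | $k\sqrt d/K+dk/K^2$ | $k\sqrt d$ | $k$ | $dk^2$ |

**Theorem 3.2.** There are absolute constants $c,C>0$ such that the following hold in each setting, for all $K\ge2$ and $0<\delta'\le1/4$.

1. $m(K,\delta')\le K^{C(1+\Lambda)}/\delta'$.
2. If $\Lambda\ge C$, then $m(K,\delta')\ge\max\{e^{c\Lambda},\,p^{c\sqrt\Lambda}\}/\delta'$.
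3. If $K\ge6K_*$, then $m(K,\delta')\le CD/\delta'$. In Sel and Lin with $n\ge7$, we have $m(K,\delta')\ge cn^2/\delta'$ however large $K$ is.

Moreover, $m(K,\delta')$ is finite for every $K>1$.

**Corollary 3.3.** Fix $\delta'\le1/4$, let $p\to\infty$, and let $K\ge2$ depend on $p$. In Soft assume $d\le k^{O(1)}$. Then $m(K,\delta')$ is polynomial in $p$ if and only if $K=\Omega(K_*)$.

*Proof.* The exponent $\Lambda$ is bounded exactly when $K=\Omega(K_*)$. If it is bounded, use part 1 for $K<6K_*$ and part 3 otherwise. If it is unbounded, then $p^{c\sqrt\Lambda}$ is not polynomially bounded. ∎

The proof of the theorem is in Appendix D. For feature selectors, the main step is the following inequality.

**Lemma 3.4.** Let $G^1,\dots,G^Q$ be real $N\times N$ matrices, each of rank at most $P$, and put $G_{ej}=(G^1_{ej},\dots,G^Q_{ej})$. Suppose that $\|G_{jj}\|_2=1$ for all $j$ and $\|G_{ej}\|_2\le\tau$ for $e\ne j$, where $\tau>0$. If $4QP^2\tau^4\le1$, then $N\le4PQ$.

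For diagonal $\Phi$, the gradients of a star form such an array with $P=n+1$, $Q=n$ and $\tau=1/K$. The condition then reads $K^4\gtrsim n^3$. Taking tensor powers preserves the hypotheses, which handles smaller $K$.

**Refitting the Head:** One may instead call $\Phi$ approximately invariant on a set of environments if *some* common head has small gradient on all of them. In our constructions, no head makes the refuted representation $K\epsilon$-invariant on both the test environment and even one training environment (Lemma C.1). So the tradeoff is the same under this definition.

**Other Ways of Forming the List:** Pruning the list does not help. Suppose a rule keeps, with probability at least $1/2$, each model that is $\epsilon$-invariant on the whole support of $\mathcal D$. Then it needs $\Omega(N)$ environments on a star of size $N$ at level $\epsilon$, even if it knows every SEM in the family (Lemma C.2).

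**Tightness:** The exponents in parts 1 and 2 differ by a factor $O(\log K)$, which we do not remove. The same factor remains open for scalar perturbed identity matrices [Alo09, Mil26]. It does not affect the thresholds. The lower bounds for Hard and Soft use many covariates, so they show optimality among bounds that do not depend on $n$.

## 4 Finite samples

Let $\hat{\mathcal I}^\epsilon$ be defined as $\mathcal I^\epsilon$ is, with the expectation in (1) replaced by a sample average.

**Assumption 4.1.** We have $\|V\|_\infty\le1$, and models satisfy $\|\Phi\|_2\le1$ and $\|f\|_2\le\sqrt n$.

**Theorem 4.2.** Suppose that Assumption 4.1 holds and that each of the $m$ training environments provides at least $8(n+1)^3\epsilon^{-2}\log(2m(n+1)^2/\delta)$ independent samples.

(a) If $K\ge2$ and $m\ge K^{C(1+\Lambda)}\lceil\log_2(1/\delta)\rceil/\delta'$, then with probability at least $1-2\delta$,
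$$\mathbb P_{\theta\sim\mathcal D}\big[\hat{\mathcal I}^\epsilon(\Theta_{\rm train})\not\subseteq\mathcal I^{2K\epsilon}(\theta)\big]\le\delta'.$$

(b) For all large $n$ there are an instance of Sel and an $\epsilon>0$ such that, if $m\le e^{cn}$, then with probability at least $1-\delta$,
$$\mathbb P_{\theta\sim\mathcal D}\big[\hat{\mathcal I}^\epsilon(\Theta_{\rm train})\not\subseteq\mathcal I^{2\epsilon}(\theta)\big]\ge\tfrac12 .$$

So the factor of two allowed in the finite-sample theorem of [PSS22] does not give (B) from polynomially many environments either. The proof is in Appendix E.

## A Notation

We write $B(a,t)=\binom{a+t}{t}$. This is the dimension of the space of homogeneous polynomials of degree $t$ in $a+1$ variables. For a star we abbreviate $g_{\theta_e},M_{\theta_e},\Sigma_{\theta_e}$ to $g_e,M_e,\Sigma_e$, and put $v_j=(\Phi_jf_j,-1)\in\mathbb R^{n+1}$. Then $g_e(h_j)$ is $\Phi_j^\top$ applied to the first $n$ coordinates of $M_ev_j$.

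Unmarked vector norms are Euclidean, and implied constants are absolute. We assume that $\theta\mapsto M_\theta$ is measurable. The inclusion and domination events below are semialgebraic conditions on these matrices, so they are measurable too.

## B Auxiliary Proofs

### B.1 Rank Inequalities

The first lemma is standard; see [Alo09].

**Lemma B.1.** If a real $N\times N$ matrix $A$ has rank at most $P$, then $\big(\sum_j|A_{jj}|\big)^2\le P\sum_{e,j}A_{ej}^2$. If also $A_{jj}\ne0$ and $|A_{ej}|\le|A_{jj}|/\sqrt{2P}$ for all $j$ and $e\ne j$, then $N\le2P$.

*Proof.* Change the signs of columns to make the diagonal nonnegative. The trace is at most the sum of the singular values, which is at most $\sqrt P$ times the Frobenius norm. For the second claim, scale the columns to make the diagonal entries equal to one. The first claim gives $N^2\le PN+N^2/2$. ∎

*Proof of Lemma 3.4.* Put $\lambda=\tau\sqrt{2P}$. Call $j$ *heavy for $i$* if $|G^i_{jj}|\ge\lambda$. In the principal submatrix of $G^i$ on these indices, the off-diagonal entries have absolute value at most $\tau=\lambda/\sqrt{2P}$. By Lemma B.1, at most $2P$ indices are heavy for $i$.

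Let $J$ be the set of indices that are heavy for no $i$, and let $N'=|J|$. Then $N\le N'+2PQ$. For $j\in J$ we have $1=\|G_{jj}\|_2^2\le\lambda\|G_{jj}\|_1$. Apply Cauchy–Schwarz, and then Lemma B.1 to each $G^i$ restricted to $J$:
$$\frac{N'^2}{\lambda^2}\le\Big(\sum_{i}\sum_{j\in J}|G^i_{jj}|\Big)^2\le Q\sum_i\Big(\sum_{j\in J}|G^i_{jj}|\Big)^2\le QP\sum_{e,j\in J}\|G_{ej}\|^2\le QP(N'+N'^2\tau^2).$$
Multiplying by $\lambda^2$ and using $2QP^2\tau^4\le1/2$ gives $N'^2\le2QP^2\tau^2N'+N'^2/2$. Hence $N'\le4QP^2\tau^2\le2P\sqrt Q$, and $N\le4PQ$. ∎

**Lemma B.2.** Let $1\le a\le b$ be integers and let $K\ge2$.

(i) Some positive integer $t=O(1+a/K^{4/3})$ satisfies $4B(a,t)^3\le K^{4t}$.

(ii) Some positive integer $t=O(1+\sqrt{ab}/K+b/K^2)$ satisfies $2B(a,t)B(b,t)\le K^{2t}$.

For any $K>1$, both inequalities hold for all large $t$.

*Proof.* For $\rho\ge3/2$, the binomial theorem gives $B(a,t)\rho^{-t}(1-1/\rho)^a\le1$. Therefore
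$$B(a,t)\le\rho^te^{a/(\rho-1)}\le\rho^te^{3a/\rho}.$$
Put $\kappa=3K/4\ge3/2$. For (i), take $\rho=\kappa^{4/3}$. It then suffices that $(4/3)^{4t}\ge4e^{9a/\rho}$.

For (ii), take $\rho_1=\max\{3/2,\kappa\sqrt{a/b}\}\le\kappa$ and $\rho_2=\kappa^2/\rho_1\ge\kappa$. It suffices that $(4/3)^{2t}\ge2e^{3a/\rho_1+3b/\rho_2}$, and we have
$$\frac a{\rho_1}+\frac b{\rho_2}\le\frac{2\sqrt{ab}}{\kappa}+\frac{3b}{2\kappa^2}.$$
The last claim holds because $B(a,t)$ is a polynomial in $t$. ∎

**Lemma B.3.** Let $A_{ej}=x_j^\top W_ey_j$ for $e,j\in[N]$, where $x_j\in\mathbb R^{a+1}$, $y_j\in\mathbb R^{b+1}$ and $1\le a\le b$. Suppose that $A_{jj}\neq0$ and $|A_{ej}|\le|A_{jj}|/K$ for $e\ne j$, where $K>1$. Then $N$ is bounded in terms of $a,b,K$. If $K\ge2$, then
$$N\le K^{O(1+\sqrt{ab}/K+b/K^2)}.$$
If $K^2\ge2(a+1)(b+1)$, then $N\le2(a+1)(b+1)$.

*Proof.* For fixed $e$, the entry $A_{ej}^t$ is a polynomial that is homogeneous of degree $t$ in each of $x_j$ and $y_j$. So the matrix $(A_{ej}^t)$ has rank at most $P=B(a,t)B(b,t)$. Whenever $2P\le K^{2t}$, Lemma B.1 gives $N\le2P\le K^{2t}$. Take $t$ from Lemma B.2, or $t=1$ for the last claim. ∎

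### B.2 Set Families

The following constructions are classical [EFF85, NW94].

**Lemma B.4.** There are absolute constants $c_0>0$ and $C_0\ge16$ with the following property. If $r>1$ and $q\ge C_0r^2$, then there is a family of at least
$$\max\{e^{c_0q/r^2},\,q^{c_0\sqrt q/r}\}$$
subsets of $[q]$, of a common size $s\ge2r$, any two of which meet in at most $s/r$ points.

*Proof.* For the first bound, take $s=\lfloor q/\lceil2r\rceil\rfloor\ge q/(6r)$ disjoint blocks of size $\lceil2r\rceil$. Form a random set by choosing one uniform element from each block. The intersection size of two independent such sets is binomial with mean at most $s/(2r)$. By the Chernoff bound, it exceeds $s/r$ with probability at most $e^{-s/(6r)}$. A union bound over pairs gives a family of $\lfloor e^{s/(12r)}\rfloor$ sets, which suffices when $C_0$ is large.

For the second bound, take a prime $s\in[\sqrt q/2,\sqrt q]$ and embed $\mathbb F_s^2$ in $[q]$. Use the graphs of all polynomials of degree at most $\lfloor s/r\rfloor<s$. Two such graphs meet in at most $s/r$ points. Their number is at least $s^{s/r}\ge q^{\sqrt q/(8r)}$. ∎

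## C Stars and Generalization

*Proof of Lemma 3.1.* (a) Say that a set $\Theta'$ *dominates* $\theta$ if $\|g_\theta(h)\|\le K\max_{\theta'\in\Theta'}\|g_{\theta'}(h)\|$ for every allowed model $h$. In that case $\mathcal I^\epsilon(\Theta')\subseteq\mathcal I^{K\epsilon}(\theta)$ for all $\epsilon$.

Let $m_0=\lceil2\mathfrak s(K)/\delta'\rceil$. Among any $m_0+1$ environments, those not dominated by the other $m_0$ form a $K$-star with their witnessing models. So there are at most $\mathfrak s(K)$ of them. By exchangeability, the expected $\mathcal D$-mass not dominated by $m_0$ draws is at most $\mathfrak s(K)/(m_0+1)\le\delta'/2$. By Markov's inequality, this mass exceeds $\delta'$ with probability at most $1/2$.

The training set contains $\lceil\log_2(1/\delta)\rceil$ independent blocks of size $m_0$. With probability at least $1-\delta$, one block dominates mass at least $1-\delta'$, and then so does the whole training set.

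(b) Give $\theta_N$ mass $1-4\delta'$. Give each of the other environments, called rare, mass $4\delta'/(N-1)$. If $m\le(N-1)/(16\delta')$, the expected number of rare draws is at most $(N-1)/4$. So with probability at least $1/2$, more than half of the rare environments are unseen, and their total mass exceeds $2\delta'$. If $\epsilon$ is the level and $\theta_j$ is unseen, then $h_j\in\mathcal I^\epsilon(\Theta_{\rm train})\setminus\mathcal I^{K\epsilon}(\theta_j)$. ∎

Call a $K$-star at level $\epsilon>0$ *strong* if $\|g_j(h_j)\|\ge8K\epsilon$ for all $j$, and
$$\|\Phi_j^\top\Sigma_j\Phi_jx\|\le3\|\Phi_j^\top\Sigma_e\Phi_jx\|\qquad\text{for all }e,j\text{ and }x\in\mathbb R^n.\tag{5}$$

**Lemma C.1.** In a strong $K$-star with $K\ge1$, and for $e\neq j$, no head $f$ satisfies $(\Phi_j,f)\in\mathcal I^{K\epsilon}(\{\theta_e,\theta_j\})$.

*Proof.* By (1), $g_e(\Phi_j,f)-g_e(h_j)=\Phi_j^\top\Sigma_e\Phi_j(f-f_j)$. If $\|g_e(\Phi_j,f)\|\le K\epsilon$, this vector has norm at most $(K+1)\epsilon$. Then (5) gives $\|g_j(\Phi_j,f)\|\ge8K\epsilon-3(K+1)\epsilon>K\epsilon$. ∎

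**Lemma C.2.** Fix a $K$-star at level $\epsilon$ whose size $N$ is divisible by four. Let a possibly randomized rule map $m\le N/4$ training environments to a list $\mathcal C$ of models. Suppose that, for every $\mathcal D$, each model in $\mathcal I^\epsilon(\operatorname{supp}\mathcal D)$ belongs to $\mathcal C$ with probability at least $1/2$. Then for some $\mathcal D$, the event $\mathcal C\not\subseteq\mathcal I^{K\epsilon}(\theta)$ has probability at least $1/4$, over the training set, the rule and $\theta\sim\mathcal D$.

*Proof.* Let $J\subset[N]$ be a uniform subset of size $N/2$, and let $\mathcal D$ be uniform on $\{\theta_j:j\in J\}$. For $j\notin J$ we have $h_j\in\mathcal I^\epsilon(\operatorname{supp}\mathcal D)$. So in expectation at least $N/4$ indices $j\notin J$ have $h_j\in\mathcal C$.

Condition on the training set and on $\mathcal C$, and let $u\le N/4$ be the number of distinct indices seen. Then $J$ is uniform among the sets of size $N/2$ containing these indices. Each unseen index lies in $J$ with odds $(N/2-u):(N/2)$, which is at least $1:2$. Hence in expectation at least $N/8$ indices $j\in J$ have $h_j\in\mathcal C$. Each such $\theta_j$ has mass $2/N$ and violates the inclusion. The failure probability is thus at least $1/4$ on average over $J$, and so for some $J$. ∎

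## D Intervention Models

In each setting we prove the following.

- **Upper bounds.** The star number is finite for $K>1$, at most $K^{O(1+\Lambda)}$ for $K\ge2$, and $O(D)$ for $K\ge6K_*$.
- **Lower bounds.** If $\Lambda$ exceeds a large constant, there is a strong $K$-star of size at least $\max\{e^{\Omega(\Lambda)},p^{\Omega(\sqrt\Lambda)}\}$.

In Sel and Lin we also give a star of size $\Omega(n^2)$ for every $K$. Theorem 3.2 then follows from Lemma 3.1, taking $\delta=1/4$ in part (a) and adjusting constants.

### D.1 General Interventions

**Upper bounds for Sel.** Take a $K$-star with $\Phi_j=\operatorname{diag}(\phi_j)$ and put $G_{ej}=g_e(h_j)/\|g_j(h_j)\|$. Its $i$th coordinate is
$$(G_{ej})_i=\frac{\phi_{j,i}}{\|g_j(h_j)\|}\,(M_ev_j)_i .$$
For each multi-index $\alpha\in\mathbb Z_{\ge0}^n$ with $|\alpha|=t$, define
$$\tilde G^\alpha_{ej}=\sqrt{\frac{t!}{\alpha_1!\cdots\alpha_n!}}\ \prod_{i=1}^n(G_{ej})_i^{\alpha_i}.$$
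By the multinomial theorem, $\sum_\alpha(\tilde G^\alpha_{ej})^2=\|G_{ej}\|^{2t}$. This equals one if $e=j$ and is at most $K^{-2t}$ otherwise.

Up to a factor that depends only on $\alpha$ and $j$, the entry $\tilde G^\alpha_{ej}$ is $\prod_i(M_ev_j)_i^{\alpha_i}$. For fixed $e$, this is a homogeneous polynomial of degree $t$ in $v_j$. So each matrix $\tilde G^\alpha$ has rank at most $P=B(n,t)$. There are $Q=B(n-1,t)\le P$ such matrices.

Lemma 3.4 with $\tau=K^{-t}$ now gives
$$N\le4PQ\le K^{4t}\qquad\text{whenever }4QP^2\le K^{4t}.$$
Lemma B.2 gives finiteness for $K>1$ and $N\le K^{O(1+n/K^{4/3})}$ for $K\ge2$. If $K\ge2n^{3/4}$, then $K^4\ge4n(n+1)^2$, so we may take $t=1$ and obtain $N\le4n(n+1)$.

**Upper bounds for Lin.** Given a $K$-star, let $\omega_j$ be the unit vector in the direction of $g_j(h_j)$, and put $u_j=(\Phi_j\omega_j,0)$. The matrix
$$A_{ej}=\omega_j^\top g_e(h_j)=u_j^\top M_ev_j\tag{6}$$
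satisfies $A_{jj}>0$ and $|A_{ej}|\le A_{jj}/K$ for $e\ne j$. Apply Lemma B.3 with $a=b=n$.

**Lower bound for Sel.** Let $q=\lfloor(n-1)/2\rfloor$ and $r=(8K)^{2/3}$, so that $q/r^2=\Theta(\Lambda)$. Take sets $S_1,\dots,S_N$ of size $s$ from Lemma B.4. In Example 3.2, padded with an isolated covariate if needed, use the environments $S_e$ and the models $h_{S_j}$.

For $e\ne j$, the intersection size satisfies $\ell\le s/r$, and hence $\ell-1\le(s-1)/r$. By (3),
$$\|g_e(h_j)\|\le\epsilon:=\frac{\gamma^2\sqrt s\,(s-1)}{r^{3/2}},\qquad\|g_j(h_j)\|=8K\epsilon .$$
Restrict (2) to $S_j$. Its first two terms sum to a matrix with eigenvalues $1$ and $2$, and its last term has operator norm at most $\gamma^2s=1/4$. So the spectrum lies in $[3/4,9/4]$ in every environment. This gives (5), and the star is strong.

**Lower bound for Lin.** Use the same SEM with $r=(8K)^{1/2}$, so that again $q/r^2=\Theta(\Lambda)$. Take $\Phi_j=\mathbf 1_{S_j}\mathbf 1^\top/n$ and head $\mathbf 1$. Then $\|\Phi_j\|_2\le1$ and $\Phi_j\mathbf 1=\mathbf 1_{S_j}$. Summing the coordinates in (3) gives
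$$\|g_e(h_j)\|=\gamma^2\ell(\ell-1)/\sqrt n .$$
For $e\neq j$ this is at most $r^{-2}=1/(8K)$ times its value at $e=j$. Also $\Phi_j^\top\Sigma_e\Phi_j=(\mathbf 1_{S_j}^\top\Sigma_e\mathbf 1_{S_j})\mathbf 1\mathbf 1^\top/n^2$, so the same spectral bounds give (5).

**The quadratic lower bound.** In Example 3.2 take $s=2$ and all $\binom q2$ pairs. Distinct pairs have $\ell\le1$, so (3) vanishes for $e\neq j$ and is positive for $e=j$. This is a $K$-star at level $0$ for every $K$.

### D.2 Interventions at Fixed Sites

We prove the upper bounds for Hard and Soft together. Realize all environments with the same observational noise. Let $z\in\mathbb R^k$ be the vector of values at the intervention sites, and let $V^0$ be the value of $V$ when all sites are assigned zero. The equations at the other nodes do not change, so solving them gives
$$V=V^0+Lz$$
for a fixed matrix $L$. Here $L_{li}\ne0$ only if node $l$ is site $i$ or one of its descendants.

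Define a random vector $\xi\in\mathbb R^\nu$, independent of the choice of $\theta$, as follows.

- In Hard, it lists the constant $1$ and the variables $\beta_i^\top V^0+\eta_i$ at the sites, with the observational weights $\beta_i$. So $\nu=k+1$.
- In Soft, it lists the noises at the sites and the coordinates of $V^0$ at their parents. So $\nu\le k(d+1)$.

At each site, either $z_i$ is an assigned constant, or
$$z_i=\big[(\beta_i^\theta)^\top V^0+\eta_i\big]+(\beta_i^\theta)^\top Lz .$$
The bracket is a linear function of $\xi$, and the last term involves only sites that precede $i$. By induction in topological order, $z=F_\theta\xi$ for a deterministic matrix $F_\theta$.

Put $M^0=\mathbb E[V^0V^{0\top}]$ and $\Gamma=\mathbb E[\xi V^{0\top}]$. For any $u,v$,
$$u^\top M_\theta v=u^\top M^0v+(L^\top u)^\top F_\theta\Gamma v+(L^\top v)^\top F_\theta\Gamma u+(L^\top u)^\top F_\theta\mathbb E[\xi\xi^\top]F_\theta^\top L^\top v .$$
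So the matrix (6) of any star has the form $x_j^\top W_ey_j$, with
$$x_j=(1,\ L^\top u_j,\ L^\top v_j),\qquad y_j=(u_j^\top M^0v_j,\ \Gamma v_j,\ \Gamma u_j,\ L^\top v_j).$$
Their dimensions are $2k+1$ and $2\nu+k+1$. After padding with zeros, Lemma B.3 applies with $a=2k$, and with $b=5k$ in Hard or $b=5dk$ in Soft. This gives all the claimed upper bounds.

### D.3 Atomic Interventions

Apply Lemma B.4 with $q=k$ and $r=(8K)^{1/2}$, so that $q/r^2=\Theta(\Lambda)$. Let $S_1,\dots,S_N$ be the resulting sets, of size $s$. The sites are root nodes $Z_1,\dots,Z_k$, and environment $e$ assigns $Z=\mathbf 1_{S_e}$. Let $Y$ be a root, and add the features
$$X_j=\frac{Y+\eta_j}{2}+\frac1s\sum_{i\in S_j}Z_i,\qquad j\in[N],$$
where $Y$ and the $\eta_j$ are centered with unit variance. Model $h_j$ selects $X_j$ alone and has head $\mathbf 1$. With $\ell=|S_j\cap S_e|$,
$$\mathbb E_e[X_j^2]=\tfrac12+(\ell/s)^2,\qquad\mathbb E_e[X_jY]=\tfrac12,\qquad\|g_e(h_j)\|=(\ell/s)^2 .$$
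The last quantity is $1$ for $e=j$ and at most $\epsilon=1/(8K)$ otherwise. Since $\mathbb E_e[X_j^2]\in[1/2,3/2]$, condition (5) holds, and the star is strong.

### D.4 Soft Interventions

Put $k'=\lfloor k/2\rfloor$ and $K'=12K$. We first choose sets $S_j\subseteq[dk']$ of size $s_1$ and $T_j\subseteq[k']$ of size $s_2$, for $j\in[N]$, such that for $e\ne j$,
$$|S_j\cap S_e|\le s_1/r_1,\qquad|T_j\cap T_e|\le s_2/r_2,$$
where $r_1r_2=K'$ and $s_1\ge r_1$.

- If $K'\le\sqrt d$, take $r_1=K'$, $r_2=1$ and all $T_j=\{1\}$. Lemma B.4 supplies the $S_j$, with $q/r^2=dk'/K'^2$.
- If $K'>\sqrt d$, take $r_1=(K'\sqrt d)^{1/2}$ and $r_2=(K'/\sqrt d)^{1/2}$. Lemma B.4 supplies both families, each with $q/r^2=k'\sqrt d/K'$. Truncate them to the same length.

In both cases $q/r^2=\max\{dk'/K'^2,\,k'\sqrt d/K'\}=\Theta(\Lambda)$. Each ground set to which the lemma is applied has size at least $\max\{C_0,k/3\}\ge\sqrt k$. So $N$ has the required size.

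Now take root nodes $R_1,\dots,R_{dk'}$, split into $k'$ blocks of size $d$, and a root $Y$. In environment $e$, for $i\in[k']$ and $j\in[N]$, let
$$U_i=\sum_{l\in\text{block }i}\mathbb 1\{l\in S_e\}R_l+\eta_{U_i},\qquad H=\sum_iU_i+\eta_H,$$
$$Z_i=\gamma\,\mathbb 1\{i\in T_e\}H+\eta_{Z_i},\qquad X_j=\frac Y2+\sum_{l\in S_j}R_l+\sum_{i\in T_j}Z_i+\eta_{X_j}.$$
Only the weights into the $2k'\le k$ nodes $U_i,Z_i$ vary, and their in-degrees are at most $d$. All roots and noises are centered with unit variance, except that $\operatorname{Var}Y=4\sigma$ with $\sigma=s_1+s_2+1$. Then $\operatorname{Var}H=s_1+k'+1$ in every environment. Set $\gamma=1/(s_2\operatorname{Var}H)$.

Model $h_j$ selects $X_j$ alone and has head $\mathbf 1$. With $\ell_1=|S_j\cap S_e|$ and $\ell_2=|T_j\cap T_e|$,
$$\mathbb E_e[X_jY]=2\sigma,\qquad\mathbb E_e[X_j^2]=2\sigma+2\gamma\ell_1\ell_2+\gamma^2\ell_2^2\operatorname{Var}H .$$
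By the choice of $\gamma$,
$$2\gamma\ell_1\ell_2\le\|g_e(h_j)\|\le\gamma\ell_2(2\ell_1+1).$$
For $e\ne j$ the gradient is at most $\epsilon:=3\gamma s_1s_2/K'$. For $e=j$ it is at least $2\gamma s_1s_2=8K\epsilon$. Finally, $\gamma s_1s_2\le1$ gives $\mathbb E_e[X_j^2]\in[2\sigma,2\sigma+3]$, so (5) holds. This completes the proof of Theorem 3.2. ∎

### D.5 Indirect Observations

The upper bounds also hold if the observed covariates and target are $\Pi V$ for a fixed matrix $\Pi$, which allows latent variables. In Sel and Lin we used no property of the matrices $M_e$, so $n$ becomes the number of observed covariates. In Section D.2, replace $u_j,v_j$ by $\Pi^\top u_j,\Pi^\top v_j$.

## E Finite sample bounds

*Proof of Theorem 4.2.* The entries of $VV^\top$ lie in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every entry of every training matrix $M_\theta$ is estimated to within $\epsilon/(2(n+1)^{3/2})$. The errors then have operator norm at most $\epsilon/(2\sqrt{n+1})$.

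Since $\|\Phi\|_2\le1$ and $\|(\Phi f,-1)\|\le\sqrt{n+1}$, the gradient of every model is estimated to within $\epsilon/2$. Thus
$$\mathcal I^{\epsilon/2}(\Theta_{\rm train})\subseteq\hat{\mathcal I}^\epsilon(\Theta_{\rm train})\subseteq\mathcal I^{2\epsilon}(\Theta_{\rm train}).\tag{7}$$
Part (a) follows from the second inclusion, Lemma 3.1(a) and the upper bounds of Appendix D.

For (b), take the star for Sel from Section D.1 with $K=4$. Its size is $N=e^{\Omega(n)}$. The construction used only means and variances, so we may take all roots and noises to be scaled random signs. Multiplying them by a common small constant ensures $\|V\|_\infty\le1$ and multiplies all gradients by a common factor. Define $\epsilon$ so that the resulting level is $\epsilon/2$, and let $\mathcal D$ be uniform on the star.

If $m\le N/2$, at least half of the environments are unseen. For each unseen $\theta_j$, the first inclusion in (7) gives $h_j\in\hat{\mathcal I}^\epsilon(\Theta_{\rm train})$, while $\|g_j(h_j)\|>2\epsilon$. ∎
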